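\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\qstar}{\mathbb{Q}^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cn}{\check{n}}
\newcommand{\bu}{\bar{u}}
\newcommand{\Dopt}{D_{\mathrm{opt}}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of Gap-Dependent Bounds for $Q$-Learning\\
with Reference-Advantage Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the logarithmic gap-dependent regret bounds of Zheng, Zhang and Xue (2025) for two variance-reduced $Q$-learning algorithms, UCB-Advantage and Q-EarlySettled-Advantage. We give one short, self-contained proof for both algorithms. It rests on a single martingale inequality and a deterministic lemma that telescopes a soft-thresholded error along the horizon. It needs no surrogate reference functions, no recursively defined weights and no dyadic splitting of the errors. The same two tools yield optimism and the bounds on reference settling, which the original proof takes from earlier papers. Both terms of each regret bound come out smaller than the original ones by a factor of the horizon $H$. The gap-dependent bound on the policy switching cost of UCB-Advantage follows as well.
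\end{abstract}

\section{Introduction}

In episodic reinforcement learning, an agent interacts with an unknown Markov decision process (MDP) and is judged by its regret against an optimal policy. We consider tabular MDPs with $S$ states, $A$ actions and horizon $H$, played for $K$ episodes, or $T=KH$ steps. Optimistic $Q$-learning achieves regret of order $\sqrt T$ without estimating the transition kernel \citep{jin}. UCB-Advantage \citep{zzj} and Q-EarlySettled-Advantage \citep{li} attain the minimax rate up to logarithms. They split the value estimate into a reference, which is eventually frozen, and a small advantage, and they build their bonuses from the empirical variances of the two parts.

When every suboptimal action loses at least $\dmin>0$, the regret can be logarithmic in $T$. \citet{yang} proved the bound $O(H^6SA\log(SAT)/\dmin)$ for $Q$-learning with Hoeffding bonuses. The main result of \citet{zheng} bounds the expected regret of UCB-Advantage by
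\begin{equation}\label{old1}
O\left(\frac{(\qstar+\beta^2H)H^3SA\log(SAT)}{\dmin}+\frac{H^8S^2A\log(SAT)\log T}{\beta^2}\right),
\end{equation}
and that of Q-EarlySettled-Advantage by
\begin{equation}\label{old2}
O\left(\frac{(\qstar+\beta^2H)H^3SA\log(SAT)}{\dmin}+\frac{H^7SA\log^2(SAT)}{\beta}\right).
\end{equation}
Here $\qstar$ is the largest one-step variance of the optimal value, and $\beta\in(0,H]$ is the accuracy at which the reference is frozen.

Their proof is carried out separately for each algorithm. It truncates the reference to a surrogate and compares the running, surrogate and final references. It then bounds sums of errors against arbitrary weights, which are redefined at every step of the horizon. Finally it sorts the errors into dyadic ranges, solves an inequality for the number of errors in each range, and recombines the ranges. The later analyses of variance-based bonuses by \citet{lowcost} and \citet{bernplus} also use such a truncation. This suggests a question:
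\begin{center}
\textit{Can \eqref{old1} and \eqref{old2} be obtained by directly summing a one-step inequality?}
\end{center}

\textbf{Summary of our contributions.} We show that they can.
\begin{itemize}
\item \textbf{One self-contained proof.} The two algorithms are analyzed together, apart from one paragraph on each settling rule. No lemma from the reinforcement learning literature is assumed.
\item \textbf{Sharper regret bounds.} For the same algorithms and every $\beta\in(0,H]$, we prove \eqref{old1} and \eqref{old2} divided by $H$. We also recover the switching cost bound of \citet{zheng}.
\item \textbf{Technique.} First, we bound martingale noise by the \emph{observed} variance. The bonus then dominates the noise whether or not the reference has settled, so no surrogate is needed. Second, we subtract a threshold from the value error and take the positive part. By convexity, this passes through the averaging in the $Q$-update, and the sum over steps telescopes. The first device is an empirical Bernstein inequality of a known kind \citep{fan,wintenberger}. The second is a variant of the clipping idea of \citet{sj}, which \citet{cao} and \citet{xu} carried over to model-free algorithms. Appendix~\ref{related} gives further credits.
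\end{itemize}

\section{Preliminaries}\label{prelim}

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\I[\cdot]$ is an indicator.

\textbf{Tabular episodic MDP.} At step $h\in[H]$, action $a$ in state $s$ earns a deterministic reward $r_h(s,a)\in[0,1]$, and the next state is drawn from $\PP_h(\cdot\mid s,a)$. Let $\PP_{s,a,h}f$ be the mean of $f$ under this law. Episode $k$ starts from an arbitrary state $s_1^k$, follows a policy $\pi^k$, and visits the pairs $(s_h^k,a_h^k)$. We assume $T\ge2$.

\textbf{Value functions and regret.} Let $V_h^\pi(s)$ be the expected reward that $\pi$ collects from state $s$ at step $h$ onward. The optimal values satisfy
\[
Q_h^\star(s,a)=r_h(s,a)+\PP_{s,a,h}V_{h+1}^\star,\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0,
\]
and $\Reg(T)=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(s_1^k)$.

\begin{definition}
The \textbf{gap} of a triple is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. We assume that some gap is positive and let $\dmin$ be the smallest positive gap. The set of triples with zero gap is $\Dopt$, and its complement is $\Dopt^c$.
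\end{definition}

\begin{definition}
The \textbf{maximum conditional variance} is $\qstar=\max_{s,a,h}\PP_{s,a,h}(V_{h+1}^\star-\PP_{s,a,h}V_{h+1}^\star)^2$.
\end{definition}

\begin{definition}
The \textbf{policy switching cost} is $N_{\mathrm{switch}}=\sum_{k<K}\sum_{s,h}\I[\pi_h^{k+1}(s)\ne\pi_h^k(s)]$.
\end{definition}

\textbf{Parameters.} Fix $\beta\in(0,H]$, $\delta\in(0,1)$ and $\iota\ge\log(SAT/\delta)$. Since $A,T\ge2$, we have $\iota>1$. As in \citet{zheng}, the constants in the algorithms are sufficiently large. It is enough that $c_1,c_2,c_3,c_b\ge160$ and that $c_4$ exceed the constant $C_0$ in \eqref{width}. The symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on these constants.

\textbf{The two algorithms.} At the start of episode $k$, each algorithm holds estimates $Q_h^k$ and $V_h^k=\max_aQ_h^k(\cdot,a)$, and a reference $R_h^k$. It acts greedily for $Q_h^k$, with a fixed rule for ties. Initially $R_h^1=H$, and all estimates at step $H+1$ are zero.

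Fix a triple $(s,a,h)$, and let $k_1<k_2<\cdots$ be the episodes that visit it. Write $r=r_h(s,a)$ and $\PP=\PP_{s,a,h}$. \emph{A function of the state written without a step index is taken at step $h+1$.} For a sequence $f=(f^k)_k$ of such functions and a probability vector $v$ on $[n]$, put
\[
\hE_vf=\sum_{i=1}^nv_if^{k_i}(s_{h+1}^{k_i}),\qquad
\PP_vf=\sum_{i=1}^nv_i\,\PP f^{k_i},\qquad
\sigma_v(f)=\min_{c\in\mathbb R}\sqrt{\hE_v(f-c)^2}.
\]
Thus $\sigma_v$ is the weighted empirical standard deviation, and it is a seminorm. Let $\bu$ be the uniform vector on $[n]$. For certain $n$, the triple is \emph{updated} just after its $n$-th visit: $Q_h(s,a)$ becomes the minimum of its current value and
\begin{equation}\label{update}
Q^{\mathrm{UCB}}=r+\hE_wV+\bar b,\qquad
Q^{\mathrm R}=r+\hE_uR+\hE_w(V-R)+b.
\end{equation}
The probability vectors $u,w$ and an effective sample size $\cn$ depend only on $n$. They are specified below, together with the bonuses and the rule that \emph{settles} the reference.

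\emph{UCB-Advantage} starts from $Q_h^1=H-h+1$. The visits to each triple are grouped into stages of lengths $e_1=H$ and $e_{j+1}=\lfloor(1+1/H)e_j\rfloor$, with an update at the end of each stage. Here $\cn$ is the length of that stage, $w$ is uniform on it, $u=\bu$, $\bar b=c_1H\sqrt{\iota/\cn}$, and
\[
b=c_2\sigma_{\bu}(R)\sqrt{\frac\iota n}+c_2\sigma_w(V-R)\sqrt{\frac\iota\cn}
+c_3H\left(\frac\iota n+\frac\iota\cn+\Big(\frac\iota n\Big)^{3/4}+\Big(\frac\iota\cn\Big)^{3/4}\right).
\]
The pair $(s,h)$ is settled at its $N_0$-th visit, where $N_0=\lceil c_4H^5SA\iota/\beta^2\rceil$. At that moment $R_h(s)$ is set to $V_h(s)$, and it changes at no other time.

\emph{Q-EarlySettled-Advantage} starts from $Q_h^1=H$ and updates after every visit. With $\eta_j=\frac{H+1}{H+j}$, it uses $\cn=n/H$ and
\begin{gather*}
w_i=\eta_i\prod_{j=i+1}^n(1-\eta_j),\qquad u_i=\sum_{j=i}^n\frac{w_j}{j},\qquad
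\bar b=c_b\sum_{i=1}^nw_i\sqrt{\frac{H^3\iota}{i}},\\
b=c_b\sigma_{\bu}(R)\sqrt{\frac\iota n}+c_b\sigma_w(V-R)\sqrt{\frac\iota\cn}+c_b\sum_{i=1}^nw_i\frac{H^2\iota}{i^{3/4}}.
\end{gather*}
It also keeps a lower estimate $L_h(s)$, initially $0$. Each update replaces $L_h(s)$ by the maximum of itself and $Q^{\mathrm{LCB}}=r+\hE_wL-\bar b$. After each visit to an unsettled pair $(s,h)$, the algorithm sets $R_h(s)$ to $V_h(s)$. If $V_h(s)-L_h(s)\le\beta$ at that point, the pair is settled and $R_h(s)$ never changes again.

In both algorithms $V_h^k\le R_h^k\le H$, and $V_h^k$ and $R_h^k$ are nonincreasing in $k$.

\textbf{Common properties.} For an episode-step pair $(k,h)$, let $m$ be such that this is the $m$-th visit to $(s_h^k,a_h^k,h)$. The symbols $n,\cn,k_i,u,w,b,\bar b$ then refer to the latest earlier update of that triple. If there is none, we set $n=0$ and read all averages as zero. The following properties are elementary and are verified in Appendix~\ref{details}.
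\begin{itemize}
\item[(P1)] If $n=0$, then $m\le H$. Otherwise $m\le3n$, $\cn\le n\le3H\cn$, $u_i\le2/n$ and $w_i\le2/\cn$.
\item[(P2)] If $\theta_1\ge\dots\ge\theta_n$, then $\sum_iu_i\theta_i\ge\sum_iw_i\theta_i$.
\item[(P3)] For fixed $h$ and any $\phi^1,\dots,\phi^K\ge0$, we have $\sum_k\sum_iw_i\phi^{k_i}\le(1+1/H)\sum_k\phi^k$.
\item[(P4)] With $B=\sigma_{\bu}(R)\sqrt{\iota/n}+\sigma_w(V-R)\sqrt{\iota/\cn}+H\iota/\cn$, every update satisfies
\[
160H\sqrt{\iota/\cn}\le\bar b\lesssim H\sqrt{\iota/\cn},\qquad 160B\le b\lesssim B+H^2\iota/n^{3/4}.
\]
\end{itemize}

\section{Main results}

We state the regret bounds in Section~\ref{regrets}, prove the deterministic lemma behind them in Section~\ref{tool}, and treat the switching cost in Section~\ref{switching}.

\subsection{Gap-dependent regrets}\label{regrets}

In the next two theorems $\delta=1/T$ and $\iota=O(\log(SAT))$. This covers the values of $\iota$ used by \citet{zheng}.

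\begin{theorem}\label{thm1}
For every $\beta\in(0,H]$, UCB-Advantage satisfies
\[
\E[\Reg(T)]=O\left(\frac{(\qstar+\beta^2H)H^2SA\log(SAT)}{\dmin}+\frac{H^7S^2A\log(SAT)\log T}{\beta^2}\right).
\]
\end{theorem}

\begin{theorem}\label{thm2}
For every $\beta\in(0,H]$, Q-EarlySettled-Advantage satisfies
\[
\E[\Reg(T)]=O\left(\frac{(\qstar+\beta^2H)H^2SA\log(SAT)}{\dmin}+\frac{H^6SA\log^2(SAT)}{\beta}\right).
\]
\end{theorem}

Both theorems follow from one high-probability bound, valid for any $\delta$ and any $\iota\ge\log(SAT/\delta)$. Put
\[
G=\begin{cases}
H^6S^2A\iota/\beta^2&\text{for UCB-Advantage},\\
H^5SA\iota/\beta&\text{for Q-EarlySettled-Advantage}.
\end{cases}
\]

\begin{proposition}\label{prop}
For either algorithm, with probability at least $1-\delta$,
\begin{equation}\label{gapsum}
\sum_{k=1}^K\sum_{h=1}^H\Delta_h(s_h^k,a_h^k)\lesssim\frac{(\qstar+\beta^2H)H^2SA\iota}{\dmin}+HG\iota.
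\end{equation}
\end{proposition}

\textbf{Comparison with \citet{zheng}.} Theorems~\ref{thm1} and~\ref{thm2} imply \eqref{old1} and \eqref{old2}, which are Theorems 3.1 and 3.2 of that paper. The original proof unrolls the error recursion from each step $h$ to the end of the episode and adds the $H$ results. A bonus is therefore charged up to $H$ times. The lemma below charges it once, which accounts for the saved factor.

\subsection{Our technical tool: telescoping a soft threshold}\label{tool}

The lemma holds along every run of either algorithm. In its main application, $y$ is the error of the value estimate and $z$ is the gap of the chosen action.

\begin{lemma}\label{soft}
Let $\alpha,\gamma>0$. Let $x_h^k,y_h^k,z_h^k\ge0$, with $y_{H+1}^k=0$ and $z_h^k\in\{0\}\cup[\gamma,\infty)$. Suppose that for all $(k,h)\in[K]\times[H]$,
\begin{equation}\label{hyp}
y_h^k+z_h^k\le\sum_{i=1}^nw_iy_{h+1}^{k_i}+\sqrt{\frac\alpha m}+x_h^k.
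\end{equation}
Then
\[
\sum_{k,h}z_h^k\le\frac{12H^2SA\alpha}{\gamma}+6\sum_{k,h}x_h^k.
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\gamma/(2H)$ and $\tau_h=(H+1-h)\varepsilon\in[0,\gamma/2]$. Then
\begin{equation}\label{hinge}
(y_h^k-\tau_h)_++\frac{z_h^k}2\le(y_h^k+z_h^k-\tau_h)_+
\le\sum_iw_i(y_{h+1}^{k_i}-\tau_{h+1})_++\Big(\sqrt{\frac\alpha m}-\varepsilon\Big)_++x_h^k.
\end{equation}
The first inequality holds because either $z_h^k=0$ or $z_h^k-\tau_h\ge z_h^k/2$. The second follows from \eqref{hyp}, $\tau_h=\tau_{h+1}+\varepsilon$ and $\sum_iw_i\le1$. For each triple,
\[
\sum_{m\ge1}\Big(\sqrt{\frac\alpha m}-\varepsilon\Big)_+\le\int_0^{\alpha/\varepsilon^2}\Big(\sqrt{\frac\alpha t}-\varepsilon\Big)\,dt=\frac\alpha\varepsilon.
\]
Let $\Phi_h=\sum_k(y_h^k-\tau_h)_+$. Summing \eqref{hinge} over $k$ and using (P3) gives
\[
\Phi_h+\frac12\sum_kz_h^k\le\Big(1+\frac1H\Big)\Phi_{h+1}+\frac{SA\alpha}{\varepsilon}+\sum_kx_h^k.
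\]
Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. The $\Phi$ terms telescope, and $\Phi_1\ge0=\Phi_{H+1}$.
\end{proof}

\textit{Remark.} The argument also detects individual gaps. Suppose $z_h^k=\Delta_h(s_h^k,a_h^k)$, and subtract $z_h^k/4$ from both sides of \eqref{hyp} before taking positive parts. The outer inequality of \eqref{hinge} then holds with $z_h^k/4$ in place of $z_h^k/2$ and $\varepsilon+z_h^k/4$ in place of $\varepsilon$. So in \eqref{gapsum} and in both theorems, $H^2SA/\dmin$ may be replaced by $\sum_{s,a,h}1/\max\{\Delta_h(s,a),\dmin/H\}$.

\subsection{Gap-dependent policy switching cost for UCB-Advantage}\label{switching}

Proposition~\ref{prop} limits the number of visits to suboptimal triples. Counting stages then recovers Theorem 3.3 of \citet{zheng}, as we show in Appendix~\ref{switchproof}.

\begin{theorem}\label{thm3}
Let $\iota=O(\log(SAT/\delta))$. With probability at least $1-\delta$, UCB-Advantage satisfies
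\[
N_{\mathrm{switch}}=O\left(H|\Dopt|\log\Big(\frac{T}{H|\Dopt|}+1\Big)
+H|\Dopt^c|\log\frac{H^4SA^{1/2}\log(SAT/\delta)}{\beta\,|\Dopt^c|^{1/2}\dmin}\right).
\]
\end{theorem}

\section{Proof of Theorems~\ref{thm1} and~\ref{thm2}}

\textbf{Notation.} Define the error of the unsettled part of the reference by
\[
g_h^k(s)=(R_h^k-V_h^\star)(s)\;\I[(s,h)\text{ is unsettled at the start of episode }k],\qquad g_{H+1}^k=0.
\]
For a fixed triple, let $q=(V^\star-\PP V^\star)^2/H$. UCB-Advantage keeps no lower estimate, and for it we set $L_h^k=V_h^\star$.

\medskip
\textbf{Step 1: Concentration.} We claim that an event $\mathcal E$ of probability at least $1-\delta$ has the following property. At every update of every triple,
\begin{equation}\label{conc}
|\hE_vf-\PP_vf|\le8\sigma_v(f)\sqrt{\iota/N}+80H\iota/N
\end{equation}
for each $(v,N)\in\{(\bu,n),(u,n),(w,\cn)\}$ and each $f\in\{R,\,V-R,\,V-V^\star,\,V^\star,\,g,\,q\}$ such that $|f^k|\le H$ for all $k$.

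To see this, fix the triple, $n$, $v$ and $f$. Let $X_i$ be $f^{k_i}(s_{h+1}^{k_i})$ truncated to $[-H,H]$, or $0$ if there is no $i$-th visit. Let $\mathcal F_{i-1}$ be the history just before $s_{h+1}^{k_i}$ is drawn, or the whole history if there is no $i$-th visit. It determines $f^{k_i}$. The empirical Bernstein inequality of Lemma~\ref{bernstein}, with $\omega=2/N$ and $\ell=8\iota$, gives \eqref{conc} whenever the truncation has no effect on $f$. The total failure probability is at most $SAHK\cdot18\cdot6K^2e^{-8\iota}\le108e^{-5}SAT^3e^{-3\iota}\le\delta$.

From now on we work on $\mathcal E$.

\medskip
\textbf{Step 2: Optimism.} Subtracting $Q_h^\star(s,a)=r+\PP V^\star$ from \eqref{update} gives the identity
\begin{equation}\label{identity}
Q^{\mathrm R}-Q_h^\star(s,a)=\PP_w(V-V^\star)+(\PP_u-\PP_w)R+\xi+b,
\end{equation}
where $\xi=(\hE_u-\PP_u)R+(\hE_w-\PP_w)(V-R)$.

\begin{lemma}\label{optimism}
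For all $h$ and $k$, we have $L_h^k\le V_h^\star\le V_h^k$. At every update, \eqref{conc} applies to all six sequences, $|\xi|\le b$, and $|\hE_wV^\star-\PP V^\star|\le\bar b$.
\end{lemma}

\begin{proof}
We use backward induction on $h$, the case $H+1$ being trivial. Suppose the first claim holds at step $h+1$, and consider an update at step $h$. Then $0\le V^\star\le V\le R\le H$, so the six sequences are bounded by $H$.

Since $u\le2\bu$, we have $\sigma_u\le\sqrt2\,\sigma_{\bu}$. Hence \eqref{conc} and (P4) give $|\xi|\le160B\le b$. Also $|\hE_wV^\star-\PP V^\star|\le88H\sqrt{\iota/\cn}\le\bar b$, by \eqref{conc} if $\iota\le\cn$ and trivially otherwise. Therefore
\[
r+\hE_wL-\bar b\le Q_h^\star(s,a)\le Q^{\mathrm{UCB}}.
\]
In \eqref{identity}, the first term is nonnegative by induction. The second is nonnegative by (P2), because $R^k$ is nonincreasing. Thus $Q^{\mathrm R}\ge Q_h^\star(s,a)$ as well. The inequalities $Q_h\ge Q_h^\star$ and $L_h\le V_h^\star$ hold initially and survive every update, which completes the induction.
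\end{proof}

\textbf{Step 3: The cost of settling the reference.}

\begin{lemma}\label{settle}
If $(s,h)$ is settled at the start of episode $k$, then $R_h^k(s)-V_h^\star(s)\le\beta$. Moreover, $\sum_kg_h^k(s_h^k)\lesssim G$ for every $h$.
\end{lemma}

\begin{proof}
Let $d_h^k=(V_h^k-L_h^k)(s_h^k)\in[0,H]$, and suppose first that $n\ge1$. The action is greedy, so $V_h^k(s_h^k)\le r+\hE_wV+\bar b$. Also $L_h^k(s_h^k)\ge r+\hE_wL-\bar b$, by construction for Q-EarlySettled-Advantage and by Lemma~\ref{optimism} for UCB-Advantage. Subtracting and using (P1) and (P4), we get
\[
d_h^k\le\sum_iw_id_{h+1}^{k_i}+O\big(\sqrt{H^3\iota/m}\big).
\]
This also holds for $n=0$, since then $m\le H$. Fix $h_0$ and apply Lemma~\ref{soft} with $\gamma=\beta$, $x_h^k=0$, $y_h^k=d_h^k\,\I[h>h_0]$ and $z_h^k=d_h^k\,\I[h=h_0,\ d_h^k\ge\beta]$. As $h_0$ is arbitrary, every $h$ satisfies
\begin{equation}\label{width}
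\sum_kd_h^k\,\I[d_h^k\ge\beta]\le C_0H^5SA\iota/\beta,
\end{equation}
where $C_0$ depends only on $c_1$ or $c_b$.

For Q-EarlySettled-Advantage, the reference settles at a value $V_h(s)\le L_h(s)+\beta\le V_h^\star(s)+\beta$. While the pair is unsettled, $R_h^k(s)=V_h^k(s)\ge L_h^k(s)+\beta$. Hence $g_h^k(s_h^k)\le d_h^k\,\I[d_h^k\ge\beta]$, and \eqref{width} gives the second claim.

For UCB-Advantage, \eqref{width} and $c_4>C_0$ show that fewer than $N_0$ episodes have $d_h^k\ge\beta$. So $V_h(s)-V_h^\star(s)<\beta$ at one of the first $N_0$ visits to $(s,h)$. By monotonicity this still holds when the pair settles. Each state is visited at most $N_0$ times while unsettled, so $\sum_kg_h^k(s_h^k)\le HSN_0\lesssim G$.
\end{proof}

\textbf{Step 4: Bounding $Q_h^k-Q_h^\star$.}

\begin{lemma}\label{onestep}
There is a constant $C\ge1$ such that for all $(k,h)$,
\[
(Q_h^k-Q_h^\star)(s_h^k,a_h^k)\le\hE_w(V-V^\star)
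+C\left(\sqrt{\frac{(\qstar+\beta^2H)\iota}{m}}+\frac{H^2\iota}{m^{3/4}}+\hE_wg+\hE_{\bu}g\right).
\]
\end{lemma}

\begin{proof}
If $n=0$, the left side is at most $H\le H^2\iota/m^{3/4}$. Let $n\ge1$. By monotonicity, $\PP_wR\ge\PP R^{k_n}$. Also $R^{k_i}-R^{k_n}\le g^{k_i}$ for $i\le n$, because settled values do not change and $R^{k_n}\ge V^\star$. Hence $(\PP_u-\PP_w)R\le\PP_ug$, and \eqref{identity} gives
\begin{equation}\label{upper}
(Q_h^k-Q_h^\star)(s_h^k,a_h^k)\le\PP_w(V-V^\star)+\PP_ug+2b.
\end{equation}

Let $f$ be any of $V-V^\star$, $V-R$, $R-V^\star$ and $g$. Then $|f|\le R-V^\star$, so $f^2\le\beta^2+Hg$ by Lemma~\ref{settle}. Thus $\sigma_v(f)\le\beta+(H\hE_vg)^{1/2}$. For each pair $(v,N)$ of Step 1, the AM--GM inequality and (P1) yield
\begin{equation}\label{rho}
\sigma_v(f)\sqrt{\frac\iota N}+\frac{H\iota}N\le\beta\sqrt{\frac\iota N}+\hE_vg+\frac{2H\iota}N
\lesssim\rho:=\beta\sqrt{\frac{H\iota}n}+\frac{H^2\iota}n+\hE_wg+\hE_{\bu}g.
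\end{equation}
Combining \eqref{rho} with \eqref{conc}, and with $\sigma_{\bu}(R)\le\sigma_{\bu}(V^\star)+\sigma_{\bu}(R-V^\star)$, we obtain
\[
\PP_w(V-V^\star)\le\hE_w(V-V^\star)+O(\rho),\qquad \PP_ug\lesssim\rho,\qquad
B\lesssim\sigma_{\bu}(V^\star)\sqrt{\iota/n}+\rho.
\]

It remains to bound $\sigma_{\bu}(V^\star)$. Since $0\le q\le H$ and $\PP q\le\qstar/H$, inequality \eqref{conc} gives
\[
\hE_{\bu}q\le\frac{\qstar}H+8\sqrt{\frac{H\iota\,\hE_{\bu}q}{n}}+\frac{80H\iota}n
\le\frac{\qstar}H+\frac12\hE_{\bu}q+\frac{112H\iota}n.
\]
Hence $\sigma_{\bu}(V^\star)^2\le H\hE_{\bu}q\lesssim\qstar+H^2\iota/n$, and (P4) gives $b\lesssim\sqrt{\qstar\iota/n}+\rho+H^2\iota/n^{3/4}$. Substitute these bounds into \eqref{upper} and use $n\ge m/3$.
\end{proof}

\textbf{Step 5: Bounding the regret.}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $y_h^k=(V_h^k-V_h^\star)(s_h^k)\ge0$, $z_h^k=\Delta_h(s_h^k,a_h^k)$ and $\gamma=\dmin$. The action is greedy, so $y_h^k+z_h^k=(Q_h^k-Q_h^\star)(s_h^k,a_h^k)$. For $m>m_0:=H^6\iota^2/\beta^4$ we have $H^2\iota/m^{3/4}\le\beta\sqrt{H\iota/m}$. Lemma~\ref{onestep} therefore gives \eqref{hyp} with
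\[
\alpha=4C^2(\qstar+\beta^2H)\iota,\qquad
x_h^k=C\Big(\frac{H^2\iota}{m^{3/4}}\I[m\le m_0]+\hE_wg+\hE_{\bu}g\Big).
\]
Summed over all $(k,h)$, the first term in the parentheses is at most
\[
HSA\cdot4H^2\iota\,m_0^{1/4}=4H^{9/2}SA\iota^{3/2}/\beta\le4HG\iota.
\]
In the other two terms, each value $g_{h+1}^j(s_{h+1}^j)$ receives total weight at most $2+\sum_{m=2}^K3/m\le5\iota$, by (P3) and $1/n\le3/m$. By Lemma~\ref{settle}, these terms sum to $O(HG\iota)$. Lemma~\ref{soft} now gives \eqref{gapsum}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
The gaps $\Delta_h(s,a)=V_h^\star(s)-r_h(s,a)-\PP_{s,a,h}V_{h+1}^\star$ telescope in expectation along an episode. Hence $\E[\Reg(T)]=\E\sum_{k,h}\Delta_h(s_h^k,a_h^k)$. The sum never exceeds $HT$, so for $\delta=1/T$ the complement of $\mathcal E$ contributes at most $H$.

Proposition~\ref{prop} thus proves Theorem~\ref{thm2}. It also proves Theorem~\ref{thm1} when $T\ge SA$, since then $\iota^2\lesssim\log(SAT)\log T$. When $T<SA$, Theorem~\ref{thm1} follows from $\Reg(T)\le T<SA$.
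\end{proof}

\section{Conclusion}

The gap-dependent guarantees of UCB-Advantage and Q-EarlySettled-Advantage follow from one concentration inequality and two applications of Lemma~\ref{soft}. The first application bounds the cost of settling the reference, and the second bounds the regret. Because the second handles all steps at once, it also removes a factor of $H$ from the bounds of \citet{zheng}.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2019)]{bai}
Y.~Bai, T.~Xie, N.~Jiang and Y.-X.~Wang. Provably efficient Q-learning with low switching cost. \emph{NeurIPS}, 2019.

\bibitem[Cao and Krishnamurthy(2020)]{cao}
T.~Cao and A.~Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. \emph{NeurIPS}, 2020. arXiv:2006.10875.

\bibitem[Dann et~al.(2021)]{dann}
C.~Dann, T.~V.~Marinov, M.~Mohri and J.~Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. \emph{NeurIPS}, 2021. arXiv:2107.01264.

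\bibitem[Fan et~al.(2015)]{fan}
X.~Fan, I.~Grama and Q.~Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 20, 2015. arXiv:1311.6273.

\bibitem[Jin et~al.(2018)]{jin}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I.~Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.

\bibitem[Li et~al.(2021)]{li}
G.~Li, L.~Shi, Y.~Chen and Y.~Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645, 2021.

\bibitem[Simchowitz and Jamieson(2019)]{sj}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019. arXiv:1905.03814.

\bibitem[Sinclair et~al.(2021)]{sinclair}
S.~R.~Sinclair, S.~Banerjee and C.~L.~Yu. Adaptive discretization in online reinforcement learning. arXiv:2110.15843, 2021.

\bibitem[Wintenberger(2017)]{wintenberger}
O.~Wintenberger. Optimal learning with Bernstein online aggregation. \emph{Machine Learning}, 106, 2017. arXiv:1404.1356.

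\bibitem[Xu et~al.(2021)]{xu}
H.~Xu, T.~Ma and S.~S.~Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. \emph{COLT}, 2021. arXiv:2102.04692.

\bibitem[Yang et~al.(2021)]{yang}
K.~Yang, L.~F.~Yang and S.~S.~Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021. arXiv:2006.09118.

\bibitem[Zhang et~al.(2020)]{zzj}
Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020. arXiv:2004.10019.

\bibitem[Zhang et~al.(2025a)]{lowcost}
H.~Zhang, Z.~Zheng and L.~Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. \emph{NeurIPS}, 2025. arXiv:2506.04626.

\bibitem[Zhang et~al.(2025b)]{fine}
H.~Zhang, Z.~Zheng and L.~Xue. Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.

\bibitem[Zhang et~al.(2026)]{bernplus}
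H.~Zhang, L.~Xue and Z.~Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

\bibitem[Zheng et~al.(2025)]{zheng}
Z.~Zheng, H.~Zhang and L.~Xue. Gap-dependent bounds for Q-learning using reference-advantage decomposition. \emph{ICLR}, 2025. arXiv:2410.07574.

\end{thebibliography}

\appendix

\section{Related work}\label{related}

\textbf{Weighted sums of errors.} \citet{yang} obtained gap-dependent bounds for $Q$-learning from weighted sums and dyadic ranges. \citet{zheng} extended that method with surrogate reference functions, and \citet{lowcost} used surrogates to prove \eqref{old2} for a variant with low switching cost. For Hoeffding bonuses, \citet{fine} avoid the dyadic ranges but keep the recursive weights and add an induction on visit counts. \citet{bernplus} combine that framework with truncated value functions to treat Bernstein bonuses.

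\textbf{Clipping.} The idea of discarding per-step errors below a threshold of order $\dmin/H$ is due to \citet{sj} and was refined by \citet{dann}. Clipped recursions for model-free algorithms with Hoeffding bonuses appear in \citet{cao}, \citet{xu} and \citet{sinclair}. These are the closest precedents of Lemma~\ref{soft}. Our version uses the convex function $(y-\tau_h)_+$ and keeps the gap on the left side of the recursion. Property (P3) and the telescoping with factor $1+1/H$ come from \citet{jin}.

\textbf{Variance reduction.} Step 2 follows the optimism arguments of \citet{zzj} and \citet{li}. Bounds of the type \eqref{width}, and their use for settling the reference, also come from those papers; we rederive them from Lemma~\ref{soft}. Splitting the variance of the reference into $\qstar$, $\beta^2$ and a settling error is an idea of \citet{zheng}.

\textbf{Switching cost.} This criterion was introduced by \citet{bai}. Appendix~\ref{switchproof} uses the stage count of \citet{zzj} and, following \citet{zheng}, treats optimal and suboptimal triples separately.

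\section{A general lemma}

The following inequality is proved by a standard exponential supermartingale \citep{fan,wintenberger}.

\begin{lemma}\label{bernstein}
Let $X_1,\dots,X_n\in[-H,H]$ be adapted to a filtration $(\mathcal F_i)$. Let $v$ be a deterministic probability vector, and let $\omega\ge\max_iv_i$ and $\ell\ge1$ be constants. Put $\bar X=\sum_iv_iX_i$ and $\sigma^2=\sum_iv_i(X_i-\bar X)^2$. With probability at least $1-6n^2e^{-\ell}$,
\[
\Big|\sum_iv_i\big(X_i-\E[X_i\mid\mathcal F_{i-1}]\big)\Big|\le2\sigma\sqrt{\omega\ell}+5H\omega\ell.
\]
\end{lemma}

\begin{proof}
Call the left side $Z$. Fix $c\in[-H,H]$, $t\ge4H$ and a sign. Put $Y_i=\pm v_i(X_i-c)/(\omega t)$, so that $|Y_i|\le1/2$. On this range $e^{y-y^2}\le1+y$, and therefore
\[
\E[e^{Y_i-Y_i^2}\mid\mathcal F_{i-1}]\le1+\E[Y_i\mid\mathcal F_{i-1}]\le e^{\E[Y_i\mid\mathcal F_{i-1}]}.
\]
Hence $\exp\sum_i(Y_i-\E[Y_i\mid\mathcal F_{i-1}]-Y_i^2)$ has mean at most $1$. Apply Markov's inequality for both signs and use $v_i^2\le\omega v_i$. With probability at least $1-2e^{-\ell}$,
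\[
Z\le\frac1t\sum_iv_i(X_i-c)^2+\omega t\ell=\frac{\sigma^2+(\bar X-c)^2}{t}+\omega t\ell.
\]
Take a union bound over the $2n+1$ multiples $c$ of $H/n$ in $[-H,H]$ and over $t\in\{4H,8H,\dots,4nH\}$. Since $\omega\ge1/n$, we have $t_0:=\sigma/\sqrt{\omega\ell}\le H\sqrt n$. So the grids contain $t\in[t_0,t_0+4H]$ and $c$ with $|\bar X-c|\le H/n$. For these values $Z\le2\sigma\sqrt{\omega\ell}+4H\omega\ell+H/(4n^2)$, which proves the claim.
\end{proof}

\section{Algorithm details}\label{details}

\subsection{Agreement with the incremental updates}

\citet{zheng} present the algorithms through running accumulators. For UCB-Advantage, the normalized accumulators are exactly the averages and second moments used in Section~\ref{prelim}. We place $\iota$ inside the square roots of the bonuses, as their analysis and \citet{zzj} do; their pseudocode prints it outside.

For Q-EarlySettled-Advantage, each of $Q^{\mathrm{UCB}}$, $Q^{\mathrm{LCB}}$, $Q^{\mathrm R}$ and the two advantage moments obeys a recursion $F_j=(1-\eta_j)F_{j-1}+\eta_jU_j$. As $\eta_1=1$, this gives $F_n=\sum_jw_jU_j$. For $Q^{\mathrm R}$ the $j$-th target is
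\[
U_j=r+(V^{k_j}-R^{k_j})(s_{h+1}^{k_j})+\frac1j\sum_{i\le j}R^{k_i}(s_{h+1}^{k_i})
+\frac{\Gamma_j-(1-\eta_j)\Gamma_{j-1}}{\eta_j}+\frac{c_bH^2\iota}{j^{3/4}},
\]
where $\Gamma_0=0$ and $\Gamma_j$ is the sum of the first two terms of $b$ after $j$ visits. In $\sum_jw_jU_j$, the running means of $R$ add up to $\hE_uR$ and the $\Gamma$ terms telescope to $\Gamma_n$. This is \eqref{update}.

\subsection{Verification of (P1)--(P4)}

\textbf{UCB-Advantage.} Since $e_j\ge H$,
\begin{equation}\label{stages}
\Big(1+\frac1{2H}\Big)e_j\le e_{j+1}\le\Big(1+\frac1H\Big)e_j.
\end{equation}
The case $n=0$ is the first stage, where $m\le H$. Otherwise, summing a geometric series gives $n\le(2H+1)\cn$. The current stage has length at most $2\cn$, so $m\le3n$. This proves (P1). The mean of a nonincreasing sequence is at least its mean over a final block, which is (P2). A visit in stage $j$ receives weight $1/e_j$ from at most $e_{j+1}$ later visits, which gives (P3). Finally, (P4) follows from $\cn\le n\le3H\cn$ and $\iota\ge1$.

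\textbf{Q-EarlySettled-Advantage.} Here $n=m-1$. Write $w_i^n$ to show the dependence on $n$. The facts we need about these weights are standard \citep{jin,li}, and we include their proofs.

The weights sum to $1$ by induction. Since $w_{i+1}^n/w_i^n=(H+i)/i$, they are at most $\eta_n\le2H/n$. Let $\mu_n=\sum_iw_i^n/i$. Then $\mu_1=1$, and by induction
\[
\mu_n=\frac{n-1}{H+n}\mu_{n-1}+\frac{\eta_n}n\le\frac{2n+H+1}{n(H+n)}\le\frac2n.
\]
As $u_i\le\mu_n$, this proves (P1). By Jensen's inequality, $n^{-p}\le\sum_iw_i^ni^{-p}\le(2/n)^p$ for $p\in\{1/2,3/4\}$, which gives (P4). The identity $\sum_iu_i\theta_i=\sum_jw_j\frac1j\sum_{i\le j}\theta_i$ shows that $u$ is a probability vector and gives (P2). Finally, $Hw_i^n=(n-1)w_i^{n-1}-nw_i^n$ for $n>i$. Telescoping yields $\sum_{n\ge i}w_i^n\le\eta_i(1+i/H)=1+1/H$, which gives (P3).

\section{Proof of Theorem~\ref{thm3}}\label{switchproof}

\begin{proof}
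The policy changes only when a stage ends, and each such event affects at most one pair $(s,h)$. By \eqref{stages}, completing $J$ stages takes at least $2H^2\big((1+\frac1{2H})^J-1\big)$ visits. A triple visited $N$ times therefore completes at most $4H\log(1+N/H)$ stages. Let $M$ be the total number of visits to $\Dopt^c$. Concavity of the logarithm gives
\[
N_{\mathrm{switch}}\le4H|\Dopt|\log\Big(1+\frac T{H|\Dopt|}\Big)+4H|\Dopt^c|\log\Big(1+\frac M{|\Dopt^c|}\Big).
\]
Let $\Lambda$ be the argument of the second logarithm in Theorem~\ref{thm3}. The left side of \eqref{gapsum} is at least $M\dmin$. Since $\qstar\le H^2$ and $\beta,\dmin\le H$, on $\mathcal E$ we have
\[
M\lesssim\frac{H^8S^2A\iota^2}{\beta^2\dmin^2}\lesssim|\Dopt^c|\Lambda^2.
\]
Also $|\Dopt^c|\le SAH$ gives $\Lambda\ge\log(SAT/\delta)\ge\log4>1$. Hence $\log(1+M/|\Dopt^c|)\lesssim\log\Lambda$, which proves the theorem.
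\end{proof}

\end{document}
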